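# A Short Proof of Weak Convergence of the Double Inertial Pre-Conditioning CQ Algorithm in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Zhang and Ma that their double inertial pre-conditioning CQ algorithm converges weakly to a solution of a consistent split feasibility problem. We keep their bounds on the parameters, their monotonicity condition on the combined inertial coefficient, and their hypotheses on the pre-conditioner and the residual function. Their other two monotonicity conditions are not needed. The main observation is that the usual inertial energy, with a suitable constant coefficient, is a positive combination of two squared distances to a solution. This identity replaces the separate arguments for boundedness and summability, and the proof ends without the Alvarez–Attouch lemma.

**Keywords:** split feasibility problem; CQ algorithm; double inertial steps; Fejér monotonicity; weak convergence

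**MSC:** 47J25; 47J20; 65K10

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$\Omega=\{z\in C: Az\in Q\}.$$

Byrne's CQ algorithm [2],
$$j_{n+1}=P_C\big(j_n-\Gamma A^*(I-P_Q)Aj_n\big),$$
is the projected gradient method for $U(j)=\frac12\|(I-P_Q)Aj\|^2$. López et al. [3] gave a stepsize that does not involve $\|A\|$, and Altıparmak et al. [4] combined a stepsize of this kind with a linesearch and a pre-conditioner. Zhang and Ma [5] replaced the linesearch by an explicit update. Following Wang et al. [6], they also added two inertial steps:
$$v_n=j_n+u_n(j_n-j_{n-1}),\qquad s_n=j_n+q_n(j_n-j_{n-1}),\qquad j_{n+1}=(1-\alpha_n)s_n+\alpha_nw_n.$$
Here $w_n$ is obtained from $v_n$ by two pre-conditioned gradient steps, the first of them projected. Their main result [5, Theorem 1] is weak convergence to a point of $\Omega$, under the assumptions recalled in Section 3.

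Their proof follows a pattern due to Alvarez and Attouch [7], which has three stages.

1. An energy containing a negative term is shown to decrease.
2. A further argument bounds the energy below and gives $\sum\|j_n-j_{n-1}\|^2<\infty$.
3. A lemma on second-order difference inequalities turns this summability into convergence of the distances to each solution.

The shortest treatment of this pattern known to us is that of Maulén, Fierro and Peypouquet [8, Theorem 4], for one inertial step. It handles the second stage by contradiction and the third by summing positive parts. Iterations with two inertial steps were studied by Dong, Cho and Rassias [9], and Cortild and Peypouquet [10] extended the analysis of [8] to them, allowing perturbations as well. The parameter conditions of [10] cover those of [5], but quoting that result would only move the inertial analysis elsewhere.

**Question:** Can the theorem of [5] be proved, on its whole parameter range, without separate arguments for the second and third stages?

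We show that it can. The simplifications are the following.

- The bound on $q_n$ in [5] amounts to $c(c+3)>2(1+d)$ for a single constant $c>1$, where $\alpha_n\le 1/(1+d)$. Using $c$ in the energy removes the comparison of coefficients at consecutive indices, so $\{q_n\}$ and $\{\alpha_n\}$ need not be monotone.
- With this constant, the energy is a positive combination of the squared distances from a solution to $j_{n-1}$ and to $j_n+c(j_n-j_{n-1})$; see (13). Boundedness, vanishing residuals and convergence of the distances then follow from the convergence of one monotone sequence.
- The projected step alone controls the residual $U$. From the second gradient step we need only that it does not increase the distance to a solution.

Section 2 collects the elementary facts used. Section 3 contains the algorithm, the theorem and its proof. Section 4 clarifies one hypothesis by an example, and Section 5 concludes.

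## 2. Preliminaries

For a bounded self-adjoint positive-definite operator $B$, write $\langle x,y\rangle_B=\langle x,By\rangle$ and $\|x\|_B^2=\langle x,x\rangle_B$. Let $P_C^B$ be the nearest-point projection onto $C$ in this norm. Expanding squares gives
$$\|(1-\theta)x+\theta y\|_B^2=(1-\theta)\|x\|_B^2+\theta\|y\|_B^2-\theta(1-\theta)\|x-y\|_B^2,\qquad\theta\in\mathbb R. \tag{1}$$
The projection satisfies
$$\langle x-P_C^Bx,\;P_C^Bx-z\rangle_B\ge0,\qquad z\in C, \tag{2}$$
and consequently $I-P_C^B$ is nonexpansive in $\|\cdot\|_B$. A differentiable convex function $U$ satisfies
$$\langle\nabla U(x),x-y\rangle\ge U(x)-U(y), \tag{3}$$
and is therefore weakly lower semicontinuous. We also use that closed convex sets are weakly closed and that bounded sequences have weakly convergent subsequences.

## 3. Weak Convergence

We work under the following assumptions.

**(P₁)** $\Omega\ne\emptyset$, with $C$, $Q$ and $A$ as in Section 1.

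**(P₂)** $B$ and $\tilde E$ are bounded self-adjoint positive-definite operators on $H_1$ and $H_2$, respectively, and $A^*\tilde E=EA^*$, where $E=B^{-1}$.

**(P₃)** There is $\kappa=\kappa_{\min}(B)>0$ with $\|x\|_B^2\ge\kappa\|x\|^2$ for all $x\in H_1$. Thus $\|\cdot\|_B$ and $\|\cdot\|$ are equivalent.

**(P₄)** There are constants $d>1$, $\alpha>0$ and $q$ such that

- (i) $0\le u_n\le1$;
- (ii) $0\le q_n\le q<\dfrac{3+2d-\sqrt{8d+17}}{2d}$;
- (iii) $\alpha\le\alpha_n\le\dfrac1{1+d}$;
- (iv) $h_n=(1-\alpha_n)q_n+\alpha_nu_n$ is non-decreasing.

**(P₅)** $P_Q$ is the projection onto $Q$ in the norm $\|\cdot\|$ or in the norm $\|\cdot\|_{\tilde E}$. The function $U(j)=\frac12\|(I-P_Q)Aj\|^2$ is convex and continuously differentiable, with gradient $\nabla U=A^*(I-P_Q)A$.

These conditions are implied by those of [5], where $\{q_n\}$ and $\{\alpha_n\}$ must also be non-decreasing. We allow both projections in (P₅) because [5] names the $\tilde E$-projection in its assumptions and uses properties of the ordinary one in its proofs. For the ordinary projection, (P₅) holds automatically and $\tilde E$ is not needed.

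As in [5], put $\nabla U_{\tilde E}=EA^*(I-P_Q)A$, so that
$$\langle\nabla U_{\tilde E}(x),y\rangle_B=\langle\nabla U(x),y\rangle .$$
Note that $U\ge0$, with $U(x)=0$ exactly when $Ax\in Q$. Also, $\nabla U$ has a Lipschitz constant $L>0$. For the ordinary projection, any $L\ge\|A\|^2$ will do. For the $\tilde E$-projection we have $\nabla U=BA^*\tilde E(I-P_Q)A$, so any $L\ge\|B\|\|\tilde E\|\|A\|^2$ will do.

---

**Algorithm 1** (Zhang and Ma [5])

**Step 0.** Choose $j_0,j_1\in H_1$, $\Gamma_1>0$, $\delta\in(0,\kappa/2)$, $t\in(0,2)$, and $\phi_n\ge1$ with $\sum(\phi_n-1)<\infty$.

**Step 1.** For $n\ge1$, compute
$$\begin{aligned}
v_n&=j_n+u_n(j_n-j_{n-1}), & s_n&=j_n+q_n(j_n-j_{n-1}),\\
y_n&=P_C^B\big(v_n-\Gamma_n\nabla U_{\tilde E}(v_n)\big), & w_n&=y_n-\gamma_n\nabla U_{\tilde E}(y_n),\\
j_{n+1}&=(1-\alpha_n)s_n+\alpha_nw_n .
\end{aligned}$$
With $M_n=\langle\nabla U(y_n)-\nabla U(v_n),y_n-v_n\rangle$, the stepsizes are
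$$\gamma_n=\frac{tU(y_n)}{\|\nabla U_{\tilde E}(y_n)\|_B^2},\qquad
\Gamma_{n+1}=\begin{cases}\min\{\delta\|y_n-v_n\|^2/M_n,\ \phi_n\Gamma_n\},&M_n>0,\\ \phi_n\Gamma_n,&M_n\le0.\end{cases}$$

---

**Remark 1.** We set $\gamma_n=0$ when $\nabla U_{\tilde E}(y_n)=0$. In [5] the iteration stops if $y_n=v_n$. In that case (4) below gives $U(y_n)=0$, so $y_n\in\Omega$. We let the iteration run indefinitely.

**Lemma 1.** *Under (P₁)–(P₅), there are $\sigma>0$ and $N\ge1$ such that, for all $n\ge N$,*
$$2\Gamma_n\ge\sigma\qquad\text{and}\qquad2\Gamma_nM_n\le(1-\sigma)\|y_n-v_n\|_B^2 .$$

**Proof.** Since $M_n\le L\|y_n-v_n\|^2$, we have $\min\{\delta/L,\Gamma_n\}\le\Gamma_{n+1}\le\phi_n\Gamma_n$. Hence $\Gamma_n\ge\min\{\delta/L,\Gamma_1\}$. As $\prod\phi_n<\infty$, the non-increasing sequence $\Gamma_n/(\phi_1\cdots\phi_{n-1})$ has a positive limit, so $\Gamma_n/\Gamma_{n+1}\to1$. The update rule and (P₃) give
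$$2\Gamma_nM_n\le\frac{2\delta}{\kappa}\,\frac{\Gamma_n}{\Gamma_{n+1}}\,\|y_n-v_n\|_B^2 .$$
Since $2\delta/\kappa<1$, any sufficiently small $\sigma$ works. $\square$

**Theorem 1.** *Under (P₁)–(P₅), the sequence $\{j_n\}$ of Algorithm 1 converges weakly to a point of $\Omega$.*

**Proof.** Fix $z\in\Omega$, so that $U(z)=0$.

*The gradient steps.* Applying (3) twice gives
$$\langle\nabla U(v_n),y_n-z\rangle=\langle\nabla U(v_n),v_n-z\rangle+\langle\nabla U(y_n),y_n-v_n\rangle-M_n\ge U(y_n)-M_n .$$
By (2), $\langle v_n-y_n,y_n-z\rangle_B\ge\Gamma_n\langle\nabla U(v_n),y_n-z\rangle$. Therefore
$$\|v_n-z\|_B^2-\|y_n-z\|_B^2\ge\|y_n-v_n\|_B^2-2\Gamma_nM_n+2\Gamma_nU(y_n). \tag{4}$$
By the definition of $\gamma_n$, (3) and $t<2$,
$$\|y_n-z\|_B^2-\|w_n-z\|_B^2=2\gamma_n\langle\nabla U(y_n),y_n-z\rangle-t\gamma_nU(y_n)\ge0 .$$
With $r_n=\|y_n-v_n\|_B^2+U(y_n)$, Lemma 1 now yields
$$\|w_n-z\|_B^2\le\|v_n-z\|_B^2-\sigma r_n,\qquad n\ge N. \tag{5}$$

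*The constants.* Put $c=d(1-q)$. The bound in (P₄)(ii) reads $2c+3>\sqrt{8d+17}$. Hence $c>1$, $q<1$, and
$$\varepsilon:=\frac{c(c+3)}{1+d}-2>0 .$$
Let $m_n=(1-\alpha_n)q_n(1+q_n)+\alpha_nu_n(1+u_n)$. From (P₄)(i)–(iii) we obtain
$$1-h_n\ge(1-\alpha_n)(1-q)\ge\frac c{1+d}, \tag{6}$$
$$m_n\le2-(1-\alpha_n)(1-q)(2+q)\le2-\frac{c(2+q)}{1+d}=c(1-q)-\varepsilon . \tag{7}$$
By (6) and $c>1$,
$$b_n:=c-(1+c)h_n\ge\frac{c(c+1)}{1+d}-1\ge\frac\varepsilon2 . \tag{8}$$

*The energy.* Write $a_n=\|j_n-z\|_B^2$ and $D_n=\|j_n-j_{n-1}\|_B^2$, and set
$$\Lambda_n=a_n-h_na_{n-1}+cD_n .$$
By (1), for every real $\theta$,
$$\|j_n+\theta(j_n-j_{n-1})-z\|_B^2=a_n+\theta(a_n-a_{n-1})+\theta(1+\theta)D_n . \tag{9}$$
We use (1), then (5), then (9) with $\theta=q_n$ and $\theta=u_n$. Since $(1-\alpha_n)/\alpha_n\ge d$, for $n\ge N$ we get
$$\begin{aligned}
a_{n+1}&=(1-\alpha_n)\|s_n-z\|_B^2+\alpha_n\|w_n-z\|_B^2-\frac{1-\alpha_n}{\alpha_n}\|j_{n+1}-s_n\|_B^2\\
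&\le a_n+h_n(a_n-a_{n-1})+m_nD_n-d\|j_{n+1}-s_n\|_B^2-\alpha\sigma r_n .
\end{aligned} \tag{10}$$
The triangle inequality gives $\sqrt{D_{n+1}}\le q\sqrt{D_n}+\|j_{n+1}-s_n\|_B$. By convexity of the square, with weights $q$ and $1-q$,
$$cD_{n+1}\le cqD_n+d\|j_{n+1}-s_n\|_B^2 . \tag{11}$$
Adding (10) and (11), and using (7) and $h_{n+1}\ge h_n$, we find
$$\Lambda_{n+1}\le\Lambda_n-\varepsilon D_n-\alpha\sigma r_n,\qquad n\ge N. \tag{12}$$
On the other hand, (9) with $\theta=c$ gives
$$\boxed{(1+c)\Lambda_n=\|j_n+c(j_n-j_{n-1})-z\|_B^2+b_n\|j_{n-1}-z\|_B^2 .} \tag{13}$$

*The limit.* By (8), (12) and (13), $\{\Lambda_n\}$ converges, $\{j_n\}$ is bounded, $D_n\to0$ and $r_n\to0$. Thus $a_n-a_{n-1}\to0$, and
$$(1-h_n)a_n=\Lambda_n+o(1).$$
By (P₄)(iv) and (6), $1-h_n$ has a positive limit. Hence $\|j_n-z\|_B$ converges for every $z\in\Omega$.

Since $D_n\to0$ and $r_n\to0$, we have $y_n-j_n\to0$ and $U(y_n)\to0$. Every weak sequential cluster point of $\{j_n\}$ is therefore one of $\{y_n\}\subset C$. It lies in $C$ and, by weak lower semicontinuity, is a zero of $U$. So it belongs to $\Omega$.

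Let $z,z'$ be two such cluster points. Then $\|j_n-z'\|_B^2-\|j_n-z\|_B^2$ converges, and hence so does $\langle j_n,z-z'\rangle_B$. Passing to the two subsequences gives $\langle z,z-z'\rangle_B=\langle z',z-z'\rangle_B$, that is, $z=z'$. The bounded sequence $\{j_n\}$ thus has exactly one weak sequential cluster point and converges weakly to it. $\square$

**Remark 2.** Several ingredients are known. Lemma 1 is a direct version of [5, Lemma 6]. Inequality (4) is the usual projected gradient estimate (compare [11,12]), and the estimate after it is the one for Polyak's stepsize [13]. Energies of the form $\Lambda_n$ and estimates like (10)–(12) go back to [7] and appear in [5,8]. The last paragraph of the proof is Opial's argument [14]. Measuring distance from an auxiliary extrapolated point is familiar from accelerated and heavy-ball methods [11,15].

What we add is the use of the single constant $c$ together with (8) and (13): the parameter bound that makes the energy decrease also makes it a sum of two squared distances with positive weights. In other words, from index $N$ on, the pairs $\big(j_n+c(j_n-j_{n-1}),\,j_{n-1}\big)$ are Fejér monotone with respect to $\{(z,z):z\in\Omega\}$, for the product norms with weights $1$ and $b_n$. Identity (13) and the paragraph after it do the work of displays (27)–(44) and Lemma 5 of [5].

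## 4. An Example

For the $\tilde E$-projection, the gradient formula in (P₅), which is also stipulated in [5], is a real hypothesis. The following example shows that convergence can fail if $\nabla U$ is treated merely as a name for $A^*(I-P_Q)A$.

**Example 1.** Take $H_1=H_2=\mathbb R^2$, $A=I$, $B=\operatorname{diag}(1,4)$ and $\tilde E=B^{-1}$. Let $C=\mathbb R(2,-1)$ and $Q=\mathbb R(1,-1)$, so that $\Omega=\{0\}$. With $\tau=x_1+x_2$, the $\tilde E$-projection gives
$$(I-P_Q)x=\frac\tau5(1,4),\qquad U(x)=\frac{17\tau^2}{50},\qquad\nabla U_{\tilde E}(x)=\frac\tau5(1,1).$$
The gradient of $U$ is $\frac{17\tau}{25}(1,1)$, so the formula in (P₅) fails.

Choose $u_n=q_n=q=0$, $d=2$, $\alpha_n=1/3$ and $t=25/17$. Then (P₁)–(P₄) hold. If $j_n=\mu(1,-1)$ with $\mu\ne0$, then, whatever the value of $\Gamma_n$,
$$y_n=\frac{3\mu}4(2,-1)\neq v_n,\qquad\gamma_n=\frac52,\qquad w_n=\frac98j_n,\qquad j_{n+1}=\frac{25}{24}j_n .$$
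The iterates starting from $j_1=(1,-1)$ are therefore unbounded.

## 5. Conclusions

Under (P₁)–(P₅), weak convergence of the algorithm of Zhang and Ma follows from the descent inequality (12) and the identity (13). The proof covers the full parameter range of their theorem, uses only elementary Hilbert space facts, and does not require $\{q_n\}$ or $\{\alpha_n\}$ to be monotone.
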